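\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\sig}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbI}{\mathbb I}

\begin{document}
\title[Functional CLT]{On the functional CLT for arbitrarily slowly $\rho$-mixing triangular arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In \cite{Haf} the functional CLT for $\rho$-mixing triangular arrays was studied under a mixing rate and a maximal moment inequality in $L^p$, $p>2$, with an additive term $w_n$ and a multiplicative factor $b_n$. For $L^2$-bounded arrays satisfying this inequality we prove the functional CLT whenever $\rho(k)\to0$ and
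\[
\exp\Big(C_p\sum_{2^k\le b_n}\rho(2^k)\Big)\,b_n^2\,(w_n+b_n)^{p-2}=o(\sig_n^{p-2}),
\]
where $\sig_n^2$ is the variance of the $n$-th row sum. Here $o$ cannot be replaced by $O$, and the exponential factor cannot be removed. When $\sum_k\rho(2^k)<\infty$ we also derive the functional CLT from the single condition $\int_0^1\ln(1+L_n(\ve))\,d\ve\to0$ on the Lindeberg functions $L_n$, without assumptions on maximal moments or on the sum of the individual variances. This integral test is sharp.
\end{abstract}
\maketitle

\section{Introduction}\label{Intro}

Let $\{\xi_{j,n}:1\le j\le N_n\}$ be a triangular array of centered, square integrable, real random variables. Write $S_{k,n}=\sum_{j\le k}\xi_{j,n}$, $S_n=S_{N_n,n}$ and $\sig_n^2=\var(S_n)>0$. The variance need not accumulate at a constant speed, so one considers
\[
W_n(t)=\sig_n^{-1}S_{v_n(t),n},\qquad v_n(t)=\min\{k\ge1:\var(S_{k,n})\ge t\sig_n^2\},\qquad t\in[0,1].
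\]
We say that the \emph{functional CLT} holds if $W_n$ converges in distribution in $D[0,1]$ to a standard Brownian motion.\footnote{The step function $W_n$ is identified with its right continuous version. In our theorems its largest jump tends to $0$ in probability.}

For strictly stationary $\rho$-mixing sequences with $\sig_n\to\infty$, Ibragimov \cite{Ibr} proved the CLT when either a moment of order larger than $2$ is finite, or the mixing coefficients (see \eqref{rhodef}) satisfy
\begin{equation}\label{Sum}
\sum_{k}\rho(2^k)<\infty.
\end{equation}
Peligrad \cite{Pel87} interpolated between the two cases, and examples of Bradley \cite{Br87} show that her result is nearly optimal. See \cite{Mat} for a recent refinement. For arrays, put
\[
L_n(\ve)=\sig_n^{-2}\sum_{j}\bbE\big[\xi_{j,n}^2\,\bbI(|\xi_{j,n}|>\ve\sig_n)\big].
\]
Utev \cite{Ut90} obtained the CLT, and Merlev\`ede, Peligrad and Utev \cite[Theorem 4.1]{MPU} the functional CLT, under \eqref{Sum}, Lindeberg's condition ($L_n(\ve)\to0$ for all $\ve>0$) and
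\begin{equation}\label{VarSum}
\sum_j\var(\xi_{j,n})=O(\sig_n^2).
\end{equation}

Condition \eqref{VarSum} excludes strong cancellation between the summands. Hafouta \cite{Haf} proposed to replace it by a maximal moment assumption. For an interval of integers $I\subset[1,N_n]$ let
\[
S_n(I)=\sum_{j\in I}\xi_{j,n},\qquad M_n(I)=\max_{J\subset I}|S_n(J)|,\qquad s_n(I)=\max_{J\subset I}\|S_n(J)\|_2,
\]
where $J$ runs over subintervals. The assumption is that, for some $p>2$, $w_n\ge0$ and $b_n\ge1$,
\begin{equation}\label{Max}
\|M_n(I)\|_p\le w_n+b_n\,s_n(I)\qquad\text{for all intervals }I\subset[1,N_n].
\end{equation}
(In \cite{Haf} the maxima run over initial segments of $I$. That version implies \eqref{Max} after doubling $w_n$ and $b_n$.) Theorem 1.1 of \cite{Haf} asserts the functional CLT for $L^2$-bounded arrays with $\sig_n\to\infty$ when
\[
\sum_j\rho([e^{j/\ln j}])<\infty,\qquad w_n=o(\sig_n),\qquad b_n=o\big((\ln\ln\sig_n)^{1/2-\delta}\big)
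\]
for some $\delta\in(0,\frac12)$. Larger $b_n$ are allowed there in exchange for faster mixing.

Our first aim is to remove the mixing rate and to find how large $w_n$ and $b_n$ can be. The following is a special case of Theorem \ref{Main}.

\begin{theorem}\label{IntroThm}
Suppose that the array is bounded in $L^2$ and satisfies \eqref{Max} for some $p>2$. Then the functional CLT holds in each of the following cases:
\begin{enumerate}
\item[(i)] $\sum_k\rho(2^k)<\infty$ and $b_n^2(w_n+b_n)^{p-2}=o(\sig_n^{p-2})$;
\item[(ii)] $\rho(k)\to0$ and $b_n^{2+\delta}(w_n+b_n)^{p-2}=o(\sig_n^{p-2})$ for some $\delta>0$.
\end{enumerate}
\end{theorem}

If $w_n=O(b_n)$, then (i) allows $b_n=o(\sig_n^{1-2/p})$ in place of a power of $\ln\ln\sig_n$, and (ii) allows every smaller power of $\sig_n$ with no mixing rate. If $b_n$ is bounded, then $w_n=o(\sig_n)$ and $\rho(k)\to0$ are enough.

In (i) one cannot replace $o$ by $O$, even for independent summands. The same example shows that $w_n$ and $b_n$ have to be restricted jointly. Indeed, by Theorem \ref{Sharp}(i), however slowly $b_n\to\infty$, there is an independent array which satisfies \eqref{Max} with $w_n\asymp\sig_nb_n^{-2/(p-2)}=o(\sig_n)$ and violates the CLT. So \cite[Theorem 1.1]{Haf} needs a correction when $b_n$ is unbounded, and Theorem \ref{IntroThm} supplies one. (In \cite[Section 4.2]{Haf} the term $w_n^p$ should be multiplied by the number of blocks.)

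For arrays with general variance growth, \eqref{Max} is verified in \cite{Haf,Haf2} through an additional $\phi$-mixing condition. Our second aim is to do without both \eqref{VarSum} and \eqref{Max}. Theorem \ref{Lind} shows that under \eqref{Sum} the functional CLT follows from
\begin{equation}\label{LogLind}
\lim_{n\to\infty}\int_0^1\ln\big(1+L_n(\ve)\big)\,d\ve=0.
\end{equation}
Since \eqref{VarSum} says that the functions $L_n$ are uniformly bounded, this contains \cite[Theorem 4.1]{MPU}. The test \eqref{LogLind} is sharp even for exponentially mixing arrays. For uniformly bounded summands it holds when $\sig_n/\ln(1+N_n)\to\infty$, while the CLT can fail when $\sig_n\asymp\ln N_n$. For arbitrary mixing rates we give a sufficient condition of Lyapunov type, Theorem \ref{Lyap}.

Rates of convergence in the functional CLT with nonlinear variance growth are known under other dependence assumptions. See \cite{Haf2} for polynomially $\alpha$-mixing arrays, and \cite{FW} for sequential dynamical systems with polynomial decay of correlations and polynomial variance growth.

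\subsection{Outline of the proof: self-improvement of the maximal inequality}
When $b_n$ is bounded and $w_n=o(\sig_n)$, the functional CLT follows from a classical argument with a fixed number of blocks. We reduce the general case to this one. Namely, we show that \eqref{Max} implies the same inequality with a bounded factor and a larger additive term (Proposition \ref{Self}).

As in \cite{Haf}, the blocks are chosen according to their variances. To pass from short blocks to long ones we need a maximal inequality in terms of $s_n(I)$, and not of the sum of the individual variances. We obtain it by chaining (Proposition \ref{Chain}), starting from inequalities of Ottaviani and Hoffmann-J{\o}rgensen \cite{HJ} type. Such inequalities were used for $\phi$-mixing sequences by Peligrad \cite{Pel85}. Under $\rho$-mixing we derive them by comparing a stopping time with a reverse stopping time. One application of the maximal inequality covers any range of dyadic scales on which $\sum\rho(2^k)$ is small, and costs a constant factor. Counting these ranges gives the exponential factor in Theorem \ref{Main}.

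\section{Preliminaries and main results}

\subsection{$\rho$-mixing arrays}
The maximal correlation $\rho(\mathcal G,\mathcal H)$ of two $\sig$-algebras is the supremum of $|\bbE[fg]|$ over centered $f\in L^2(\mathcal G)$ and $g\in L^2(\mathcal H)$ of norm at most $1$. Set
\begin{equation}\label{rhodef}
\rho(k)=\sup_n\sup_i\rho\big(\sig\{\xi_{j,n}:j\le i\},\,\sig\{\xi_{j,n}:j\ge i+k\}\big),\qquad k\ge1,
\end{equation}
and
\[
R(x)=\sum_{k\ge0:\,2^k\le x}\rho(2^k)\quad(x\ge1),\qquad \ga_n=\max_j\|\xi_{j,n}\|_2 .
\]
We always have $R(x)\le1+\log_2x$. If $\rho(k)\to0$ then $R(x)=o(\ln x)$, and under \eqref{Sum} the function $R$ is bounded. Hence the next result implies Theorem \ref{IntroThm}.

\subsection{The functional CLT under maximal moment assumptions}

\begin{theorem}\label{Main}
For every $p>2$ there is a constant $C_p$, depending only on $p$, with the following property. If $\rho(k)\to0$, \eqref{Max} holds and
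\begin{equation}\label{Trade}
e^{C_pR(b_n)}\,b_n^2\,(w_n+b_n\ga_n)^{p-2}=o(\sig_n^{p-2}),
\end{equation}
then the functional CLT holds.
\end{theorem}

\subsection{The functional CLT without maximal moment assumptions}

\begin{theorem}\label{Lind}
Conditions \eqref{Sum} and \eqref{LogLind} imply the functional CLT.
\end{theorem}

\begin{theorem}\label{Lyap}
For every $p>2$ there is a constant $C_p$, depending only on $p$, such that the functional CLT holds whenever $\rho(k)\to0$ and
\[
e^{C_pR(N_n)}\sum_j\bbE\min\big(|\xi_{j,n}/\sig_n|^2,\,|\xi_{j,n}/\sig_n|^p\big)\to0.
\]
\end{theorem}

\begin{corollary}\label{Cor}
The functional CLT holds in each of the following cases:
\begin{enumerate}
\item[(i)] \eqref{Sum} holds, $|\xi_{j,n}|\le K_n$ and $K_n\ln(1+N_n)=o(\sig_n)$;
\item[(ii)] \eqref{Sum} holds and $\sum_j\bbE|\xi_{j,n}|^p=o(\sig_n^p)$ for some $p>2$;
\item[(iii)] $\rho(k)\to0$, the array is bounded in $L^p$ for some $p>2$, $N_n\to\infty$, and $\sig_n\ge N_n^{1/p+\delta}$ for some $\delta>0$.
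\end{enumerate}
\end{corollary}

Indeed, in case (i) we have $L_n\le N_n\bbI_{(0,K_n/\sig_n)}$ for large $n$, so Theorem \ref{Lind} applies. Cases (ii) and (iii) follow from Theorem \ref{Lyap}.

\subsection{Sharpness}

\begin{theorem}\label{Sharp}
Let $p>2$. In each of the following cases there is an array with the listed properties for which $S_n/\sig_n$ does not converge in distribution to a normal law.
\begin{enumerate}
\item[(i)] The summands in each row are independent, $\ga_n=1$ and $\sig_n^2=N_n=n$. Moreover, \eqref{Max} holds for all $w_n\ge0$ and $b_n\ge1$ with $b_n^2(w_n+b_n)^{p-2}\ge D_p\sig_n^{p-2}$, where $D_p$ depends only on $p$.
\item[(ii)] We are given a nonincreasing sequence $\rho_0(k)\to0$ in $[0,1]$, and $R_0(x)=\sum_{2^k\le x}\rho_0(2^k)$. The array has $\rho\le\rho_0$ and $\ga_n\le2$, and it satisfies \eqref{Max} with $w_n=0$ and a sequence $b_n\to\infty$ such that
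\[
e^{R_0(b_n)/20}\,b_n^p=O(\sig_n^{p-2}).
\]
\item[(iii)] We are given nonincreasing functions $\Lambda_n:(0,\infty)\to[0,\infty)$ which tend to $0$ pointwise and satisfy
\[
\liminf_{n}\int_0^1\ln(1+\Lambda_n(\ve))\,d\ve>0.
\]
The array has $\rho(k)\le2^{1-k}$, and $L_n\le\Lambda_n$ for all large $n$.
\item[(iv)] The array has $\rho(k)\le2^{1-k}$, $|\xi_{j,n}|\le1$ and $\sig_n\asymp\ln N_n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $\sum_k\rho_0(2^k)=\infty$. By (ii), Theorem \ref{Main} becomes false for arrays with $\rho\le\rho_0$ if $C_p$ is replaced by a constant smaller than $1/20$. We do not determine the best value of $C_p$, and we make no optimality claim for Theorem \ref{Lyap}.
\end{remark}

\section{Blocks and maximal inequalities}

In this section we consider one centered sequence $\xi_1,\dots,\xi_N$ in $L^2$ and drop the index $n$. The symbols $\rho$ and $R$ refer to this sequence, so $\rho(k)=0$ for $k\ge N$. The coefficients do not increase when we pass to a subinterval or to functions $f_j(\xi_j)$. Put
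\[
\xi^*(I)=\max_{j\in I}|\xi_j|,\qquad \ga(I)=\max_{j\in I}\|\xi_j\|_2.
\]
All interval functions vanish on the empty interval. Both $M$ and $s$ are monotone, and subadditive under concatenation. We write $C_p$ for constants which depend only on $p$ and may change from line to line.

\begin{definition}
Let $r=2^{d+1}$ with an integer $d\ge0$. The sequence is \emph{$(r,\ka)$-good} if $\sum_{k\ge d}\rho(2^k)\le\ka/2$.
\end{definition}

\subsection{Stopping times and reverse stopping times}
The dyadic intervals of level $k\ge0$ are the integer intervals $(a2^k,(a+1)2^k]$, $a\ge0$. Call a pair $(D,D')$ of level $k$ \emph{admissible} if $D$ is to the left of $D'$, they are not adjacent, and their parents are adjacent. The distance between $D$ and $D'$ then exceeds $2^k$. A dyadic interval is the first member of at most two admissible pairs, and the second member of at most two.

If $j-i\ge2$, then $(i,j)\in D\times D'$ for exactly one admissible pair. Its level is the largest one at which the intervals containing $i$ and $j$ are neither equal nor adjacent. This level is at least $d$ when $j-i\ge2^{d+1}$.

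Part (ii) of the next lemma is known, with other constants \cite{Ut91}.

\begin{lemma}\label{Dyadic}
\textup{(i)} Let the sequence be $(r,\ka)$-good. Let $\tau$ and $\tau'$ be random indices, defined on events $E$ and $E'$ respectively, such that $\{\tau=i\}\in\sig\{\xi_1,\dots,\xi_i\}$ and $\{\tau'=j\}\in\sig\{\xi_j,\dots,\xi_N\}$ for all $i,j$. Then
\[
\bbP(E\cap E'\cap\{\tau'-\tau\ge r\})\le\bbP(E)\bbP(E')+\ka\sqrt{\bbP(E)\bbP(E')}.
\]
\textup{(ii)} For any sequence and any interval $I$ we have $\var S(I)\le3e^{4R(N)}\sum_{j\in I}\var(\xi_j)$.
\end{lemma}

\begin{proof}
(i) For an admissible pair of level $k$,
\[
\bbP(\tau\in D,\tau'\in D')\le\bbP(\tau\in D)\bbP(\tau'\in D')+\rho(2^k)\sqrt{\bbP(\tau\in D)\bbP(\tau'\in D')}.
\]
Sum over the admissible pairs of all levels $k\ge d$. The sets $D\times D'$ are disjoint, so the first terms add up to at most $\bbP(E)\bbP(E')$. By the Cauchy--Schwarz inequality, the second terms of level $k$ add up to at most $2\rho(2^k)\sqrt{\bbP(E)\bbP(E')}$.

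(ii) After a shift and padding with zeros, $I=[1,2^K]$ with $2^{K-1}\le N$. Let $U_k$ be the sum of $\var S(D)$ over the dyadic $D\subset I$ of level $k$. Expand the variances in $U_l$. The covariances with $|i-j|\le1$ contribute at most $3U_0$. Grouping the others into admissible pairs gives
\[
U_l\le3U_0+4\sum_{k<l}\rho(2^k)U_k .
\]
By induction, $U_K\le3U_0\prod_{k<K}(1+4\rho(2^k))$.
\end{proof}

Let $M^+(I)$ and $M^-(I)$ be the maxima of $|S(J)|$ over the initial and the final segments $J$ of $I$, respectively. Then $M(I)\le2M^+(I)$. Set
\[
Q_I(x)=\max\{\bbP(M^+(I)>x),\,\bbP(M^-(I)>x)\}.
\]

\begin{lemma}\label{Tail}
If the sequence is $(r,\ka)$-good, then for every interval $I$ and all $x,y,z\ge0$,
\begin{align}
Q_I(x+y+z)&\le\bbP(|S(I)|>y)+\bbP(r\xi^*(I)>z)+\big(\ka+Q_I(x)\big)Q_I(x),\label{Ott}\\
\bbP(M(I)>2x+z)&\le\bbP(r\xi^*(I)>z)+\big(\ka+\bbP(M(I)>x)\big)\bbP(M(I)>x).\label{HJ}
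\end{align}
\end{lemma}

\begin{proof}
We may take $I=[1,N]$. Let $\tau$ be the first $i$ with $|S([1,i])|>x+y+z$, and let $\tau'$ be the last $j$ with $|S([j,N])|>x$. Each exists with probability at most $Q_I(x)$. Suppose that $\tau$ exists, $|S(I)|\le y$ and $r\xi^*(I)\le z$. Then $|S((\tau,N])|>x+z$. Hence $\tau+r\le N$ and $|S([\tau+r,N])|>x$, that is, $\tau'\ge\tau+r$. Lemma \ref{Dyadic}(i) now bounds $\bbP(M^+(I)>x+y+z)$ as required. For $M^-(I)$, interchange the two thresholds. This proves \eqref{Ott}.

For \eqref{HJ}, let $\tau$ be the first $i$ with $M([1,i])>x$, and let $\tau'$ be the last $j$ with $M([j,N])>x$. Both exist exactly when $M(I)>x$, and then $M(I)\le2x+M([\tau,\tau'])$. So if $M(I)>2x+z$ and $r\xi^*(I)\le z$, the interval $[\tau,\tau']$ has more than $r$ elements. Apply Lemma \ref{Dyadic}(i) again.
\end{proof}

\subsection{Construction of blocks with small variances}

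\begin{lemma}\label{Split}
Let $g\ge1$ be an integer with $\rho(g)\le1/10$, and let $I$ be an interval.
\begin{enumerate}
\item[(i)] One can cut $I$ into at most two intervals $J$ with
\[
s(J)\le\la s(I)+4g\ga(I),\qquad\text{where }\ \la=(2-4\rho(g))^{-1/2}\le\min\big(\tfrac45,\,2^{-1/2}e^{2\rho(g)}\big).
\]
\item[(ii)] For every $K\ge1$ one can cut $I$ into at most $2^K$ intervals $J$, all but the last of length at least $g$, with
\[
s(J)\le2^{-K/2}\exp\Big(8\sum_{0\le k<K}\rho(g2^k)\Big)s(I)+100g\ga(I).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\ga=\ga(I)$ and $a=\la s(I)+3g\ga$. We claim that $I$ does not contain disjoint intervals $J_1$ and $J_2$, with $J_1$ on the left, such that $\|S(J_i)\|_2>a$ for $i=1,2$.

Suppose it does. Delete the last $g$ elements of $J_1$ and the first $g$ elements of $J_2$, and call the remaining sums $X$ and $Y$. Let $Z$ be the sum over the indices between $J_1$ and $J_2$. The pairwise correlations of $X,Y,Z$ are at most $\rho(g)$ in absolute value. Therefore
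\[
(s(I)+2g\ga)^2\ge\|X+Z+Y\|_2^2\ge(1-2\rho(g))\big(\|X\|_2^2+\|Y\|_2^2+\|Z\|_2^2\big)>\la^{-2}(a-g\ga)^2 .
\]
Since $\la\le1$, this contradicts the definition of $a$.

If $s(I)\le a$ there is nothing to prove. Otherwise let $J$ be the shortest initial segment with $s(J)>a$. Then $s(J)\le a+\ga$, and $s(I\setminus J)\le a$ by the claim.

(ii) Apply (i) to all current pieces $K$ times, with the gaps $g2^{\lfloor i/4\rfloor}$ for $i=K-1,\dots,0$, in this order. The product of the factors $\la$ is at most the stated coefficient of $s(I)$. The additive errors total at most
\[
4g\ga\sum_{i\ge0}(4/5)^i2^{i/4}\le90g\ga .
\]
Finally, write $I=(0,m]$ after a shift, round each interior cut point down to a multiple of $g$, and discard empty pieces. This adds at most $g$ indices to a piece, so it increases $s$ by at most $g\ga$.
\end{proof}

\subsection{A chaining inequality}
For $p\ge2$ set $\ka_p=3^{-p}/4$. Note that $\ka_p\le1/36$.

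\begin{proposition}\label{Chain}
Let $p\ge2$ and let the sequence be $(r,\ka_p)$-good. Let $\mu$ be a finite measure on an interval $I$. Let $t_0,t_1,\dots$ be nonnegative numbers such that $\|\xi^*(J)\|_2\le t_k$ for all intervals $J\subset I$ with $\mu(J)\le2^{-k}\mu(I)$. Then
\[
\|M(I)\|_p\le C_p\Big(s(I)+r\sum_{k\ge0}t_k+r\|\xi^*(I)\|_p\Big).
\]
\end{proposition}

\begin{proof}
We may assume that the right hand side is finite. Write $\ka=\ka_p$, and let $m(J)$ be the least $x\ge0$ with $Q_J(x)\le\ka$.

Given a nonempty interval $J\subset I$, choose $j\in J$ so that the parts of $J$ on either side of $j$ have measure at most $\mu(J)/2$. Remove $j$, and also make the cut given by Lemma \ref{Split}(i) for $J$ with $g=r$. This leaves at most three intervals $J'$, which we call the children of $J$. They satisfy
\[
\mu(J')\le\mu(J)/2,\qquad s(J')\le\tfrac45s(J)+4r\ga(J),
\]
and
\[
M^\pm(J)\le\max_{J'}M^\pm(J')+\sum_{J'}|S(J')|+|\xi_j|.
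\]

Let $x=\max_{J'}m(J')$, with $x=0$ if there are no children, and let
\[
y=\sqrt{20/\ka}\,\big(s(J)+r\|\xi^*(J)\|_2\big).
\]
By Chebyshev's inequality, each of $|S(J')|$, $|\xi_j|$ and $r\xi^*(J')$ exceeds $y$ with probability at most $\ka/20$. Thus \eqref{Ott} gives $Q_{J'}(x+2y)\le\ka/10+2\ka^2$, and so
\[
Q_J(x+6y)\le3(\ka/10+2\ka^2)+4\ka/20\le\ka .
\]
We have shown that
\begin{equation}\label{Rec}
m(J)\le\max_{J'}m(J')+C_p\big(s(J)+r\|\xi^*(J)\|_2\big).
\end{equation}

Now iterate, starting from $I$. After at most $|I|$ generations nothing is left. An interval $J$ of generation $k$ has $\ga(J)\le\|\xi^*(J)\|_2\le t_k$ and $s(J)\le s_k$, where $s_0=s(I)$ and $s_{k+1}=\frac45s_k+4rt_k$. Since $\sum s_k\le5s(I)+20r\sum t_k$, \eqref{Rec} yields
\[
x_0:=2m(I)\le C_p\Big(s(I)+r\sum_kt_k\Big).
\]

For $x\ge x_0$ we have $\bbP(M(I)>x)\le\ka$. Hence, by \eqref{HJ},
\[
\bbP(M(I)>3x)\le\bbP(r\xi^*(I)>x)+2\ka\bbP(M(I)>x),\qquad x\ge x_0.
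\]
Integration against $px^{p-1}dx$ gives
\[
3^{-p}\|M(I)\|_p^p\le x_0^p+r^p\|\xi^*(I)\|_p^p+2\ka\|M(I)\|_p^p.
\]
The last term is finite and $2\ka=3^{-p}/2$, so it can be absorbed on the left.
\end{proof}

\begin{corollary}\label{Block}
For $p\ge2$ there is $A_p\ge1$ with the following property. Let $g,K\ge1$ be integers such that
\begin{equation}\label{Window}
\sum_{0\le k<K}\rho(g2^k)\le\ka_p/2.
\end{equation}
If $I$ is cut into at most $2^K$ intervals $J_i$, all but the last of length at least $g$, then
\[
\|M(I)\|_p^p\le A_p\Big(s(I)^p+\sum_i\|M(J_i)\|_p^p\Big).
\]
\end{corollary}

\begin{proof}
Let $X_i=S(J_i)$. For $k\ge1$, the mixing coefficient of $(X_i)$ at distance $2^k$ is at most $\rho(g2^{k-1})$, and it vanishes when $k\ge K$. So $(X_i)$ is $(4,\ka_p)$-good. Apply Proposition \ref{Chain} to this sequence with $\mu(\{i\})=\|X_i\|_p^p$ and $t_k=(2^{-k}\sum_i\|X_i\|_p^p)^{1/p}$. It remains to note that
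\[
M(I)\le\max_{i\le i'}|X_i+\dots+X_{i'}|+2\max_iM(J_i).\qedhere
\]
\end{proof}

\subsection{Iteration over the scales}
We will twice use the following grouping rule. Numbers $\omega_0,\dots,\omega_{u-1}\in[0,\ka/4]$ can be divided into at most $1+4\ka^{-1}\sum_l\omega_l$ consecutive runs, each with sum at most $\ka/2$. Indeed, if each run is made as long as possible, then all runs but the last have sum larger than $\ka/4$.

\begin{proposition}\label{Self}
For $p>2$ there is $\ve_p>0$ with the following property. Let $\rho(r)\le\ve_p$ for an integer $r\ge1$, and put $\ga=\ga([1,N])$. Suppose that $\|M(I)\|_p\le w+bs(I)$ for all intervals $I$, where $w\ge0$ and $b\ge1$. Then for all intervals $I$,
\[
\|M(I)\|_p\le C_p\Big(s(I)+e^{C_pR(b)}\,b^{2/(p-2)}(w+br\ga)\Big).
\]
\end{proposition}

\begin{proof}
We may assume that $\ga>0$. Write $\ka=\ka_p$, $\beta=\frac12-\frac1p$ and $B=4A_p^{1/p}$. For $a>0$ let
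\[
F(a)=\max\{\|M(I)\|_p:s(I)\le a\},\qquad\varphi(a)=F(a)/a .
\]

\emph{One step.} Suppose that $g$ and $K$ satisfy \eqref{Window} and that $a\ge200g\ga$. Since $e^{4\ka}\le2$, Lemma \ref{Split}(ii) cuts any $I$ with $s(I)\le2^{K/2}a/4$ into at most $2^K$ intervals with $s\le a$. Corollary \ref{Block} applies to this partition and gives
\begin{equation}\label{Step}
\varphi(2^{K/2}a/4)\le B+B2^{-\beta K}\varphi(a).
\end{equation}
Fix an integer $K_*\ge6$, depending only on $p$, with $B2^{-\beta K_*}\le\frac12$. Set $\ve_p=\ka/(4K_*)$.

\emph{A scale at which $\varphi$ is bounded.} Let $a_0=w/b+200r\ga$. By assumption, $\varphi(a_0)\le2b$. Let $G=1+4K_*R(b)/\ka$, and let $u$ be the least positive integer with
\[
2^{\beta K_*u}\ge B^{\min(u,G)}\,b .
\]
Since $2^{\beta K_*}\ge2B$, we have $u-1\le\log_2b$. Minimality also gives
\begin{equation}\label{Minimal}
2^{\beta K_*(u-1)}\le B^Gb .
\end{equation}
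Apply the grouping rule to $\omega_l=K_*\rho(r2^l)$, $0\le l<u$. We obtain runs $[l_i,l_{i+1})$, where $0=l_0<\dots<l_h=u$ and $h\le\min(u,G)$. Put
\[
K_i=K_*(l_{i+1}-l_i),\qquad g_i=r2^{l_i},\qquad a_{i+1}=2^{K_i/2}a_i/4 .
\]
As $K_*\ge6$, we have $a_i\ge2^{l_i}a_0\ge200g_i\ga$. Moreover,
\[
\sum_{k<K_i}\rho(g_i2^k)\le\sum_{k<K_i}\rho\big(r2^{l_i+\lfloor k/K_*\rfloor}\big)=\sum_{l_i\le l<l_{i+1}}\omega_l\le\ka/2 .
\]
So \eqref{Step} applies at each stage, with $B2^{-\beta K_i}\le\frac12$. It follows that
\[
\varphi(a_h)\le2B+B^h2^{-\beta K_*u}\cdot2b\le2B+2\le3B.
\]
By \eqref{Minimal} and $1/(2\beta)=p/(p-2)$,
\[
a_h\le2^{K_*u/2}a_0\le2^{K_*/2}(B^Gb)^{p/(p-2)}a_0\le C_pe^{C_pR(b)}b^{2/(p-2)}(w+br\ga).
\]

\emph{Larger scales.} Let $\theta=2^{K_*/2}/4\ge2$. By \eqref{Step} with $g=r$ and $K=K_*$, we have $\varphi(\theta^ja_h)\le3B$ for all $j\ge0$. Since $F$ is nondecreasing, $F(a)\le3B\max(a_h,\theta a)$ for all $a>0$. This proves the proposition.
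\end{proof}

The last lemma of this section is needed only for Theorems \ref{Lind} and \ref{Lyap}. For earlier inequalities similar to its first part, see \cite{Shao,MPU}.

\begin{lemma}\label{Crude}
Let $I$ be an interval and let $r\ge1$ be an integer.
\begin{enumerate}
\item[(i)] If $\rho(r)\le\ka_2/4$, then $\|M(I)\|_2^2\le Cr^2e^{CR(N)}\sum_{j\in I}\var(\xi_j)$ with an absolute constant $C$.
\item[(ii)] Let $p>2$, $q=4p$ and $\Delta=(\sum_{j\in I}\|\xi_j\|_2^p)^{1/p}$. If $\rho(r)\le\ka_q/4$, then
\[
\|M(I)\|_q\le C_pe^{C_pR(N)}\Big(s(I)+r\Delta+r\Big(\sum_{j\in I}\|\xi_j\|_q^q\Big)^{1/q}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
First let $q\ge2$ be arbitrary, with $\rho(r)\le\ka_q/4$. Let $V_q$ be the maximum of $\sum_Js(J)^q$ over the partitions of $I$ into intervals $J$. Apply the grouping rule to the numbers $\rho(r2^k)$, $0\le k\le\log_2N$. This gives runs $[k_i,k_{i+1})$, $0\le i<h$, with $h\le1+4R(N)/\ka_q$.

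For $0\le i\le h$, cut $I$ from left to right into intervals $J$ of length $r2^{k_i}$, the last one possibly shorter, and let $F_i=\sum_J\|M(J)\|_q^q$. Then $F_0\le r^q\sum_{j\in I}\|\xi_j\|_q^q$ and $F_h=\|M(I)\|_q^q$. Corollary \ref{Block}, with $g=r2^{k_i}$ and $K=k_{i+1}-k_i$, gives $F_{i+1}\le A_q(V_q+F_i)$. Therefore
\begin{equation}\label{Iter}
\|M(I)\|_q^q\le(2A_q)^h\Big(V_q+r^q\sum_{j\in I}\|\xi_j\|_q^q\Big).
\end{equation}
Part (i) follows from \eqref{Iter} with $q=2$ and Lemma \ref{Dyadic}(ii).

For (ii) it remains to bound $V_q$. Fix $K\ge0$. At most $2^K$ indices $j\in I$ have $\|\xi_j\|_2>2^{-K/p}\Delta$. Make each of them a separate piece. To each of the at most $2^K+1$ remaining intervals apply $K$ rounds of Lemma \ref{Split}(i) with $g=r$. In total we get at most $3\cdot4^K$ pieces. Apart from the separated indices, they satisfy
\[
s\le d_K:=(4/5)^Ks(I)+20r2^{-K/p}\Delta .
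\]
An interval $J\subset I$ with $s(J)>d_K$ must therefore contain the right endpoint of a piece. So any partition of $I$ has at most $3\cdot4^K$ such members. Since $s(J)\le d_0$, $d_K\to0$ and $4(4/5)^q<1$, we get
\[
V_q\le\sum_{K\ge0}3\cdot4^{K+1}d_K^q\le C_p(s(I)+r\Delta)^q.\qedhere
\]
\end{proof}

\section{Proofs of the functional CLTs}

The hypotheses of Theorems \ref{Main}--\ref{Lyap} are invariant under rescaling a row together with $w_n$. So in this section we take $\sig_n=1$, and we often omit the index $n$.

\subsection{The case of a bounded factor}
The next proposition follows the classical approach through asymptotically independent increments; compare \cite[Section 19]{Bil}.

\begin{proposition}\label{Base}
Suppose that $\rho(k)\to0$ and $\ga_n\to0$. Suppose also that there are constants $p>2$ and $b$, numbers $w_n\to0$, and random variables $Z_n\ge0$ with $\|Z_n\|_2\to0$, such that
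\[
\|(M_n(I)-Z_n)_+\|_p\le w_n+b\,s_n(I)
\]
for all intervals $I$ and all large $n$. Then the functional CLT holds.
\end{proposition}

\begin{proof}
We may assume that $p\le3$. Choose integers $g_n\to\infty$ with $g_n\ga_n\to0$. Put $\delta_n=\rho(g_n)+g_n\ga_n$ and $\bar s=s([1,N_n])\ge1$. If $I$ is to the left of $J$, then removing the last $g_n$ terms of $S(I)$ (all of them, if there are fewer) shows that
\[
|\cov(S(I),S(J))|\le\delta_n\bar s^2 .
\]
Cut an interval $I$ into three parts so that the middle one attains $s(I)$. We get
\begin{equation}\label{sVar}
s(I)^2\le\var S(I)+6\delta_n\bar s^2 .
\end{equation}
Taking $I=[1,N_n]$ shows that $\bar s\to1$. Hence, uniformly in $k\le l$,
\[
\var(S_{l,n}-S_{k,n})=\var(S_{l,n})-\var(S_{k,n})+o(1).
\]
Consecutive values of $\var(S_{k,n})$ differ by at most $2\ga_n\bar s$, so $\var(W_n(t))\to t$.

Fix $m\ge1$. For $1\le k\le m$ let
\[
I_k=\big(v_n(\tfrac{k-1}m),v_n(\tfrac km)\big],\qquad X_k=S(I_k),\qquad Y_k=(M(I_k)-Z_n)_+ .
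\]
Then $\bbE X_k^2\to1/m$, and by \eqref{sVar}, $\limsup_n\|Y_k\|_p\le b/\sqrt m$. So for every $\ve>0$,
\begin{equation}\label{Tight}
\limsup_n\bbP\big(\max_kM(I_k)>2\ve\big)\le(b/\ve)^pm^{1-p/2}.
\end{equation}

Let $\theta_1,\dots,\theta_m\in[-\theta,\theta]$. Removing the last $g_n$ terms of each $X_k$ and using $\rho(g_n)\to0$, we see that
\[
\bbE e^{i\sum_k\theta_kX_k}-\prod_k\bbE e^{i\theta_kX_k}\to0.
\]
Since $|X_k|\le Y_k+Z_n$, Taylor's formula gives
\[
\big|\bbE e^{i\theta_kX_k}-1+\tfrac12\theta_k^2\bbE X_k^2\big|\le C_\theta\bbE\min(X_k^2,|X_k|^3)\le8C_\theta\big(\bbE Y_k^p+\bbE Z_n^2\big).
\]
Consequently, with $C$ independent of $m$,
\[
\limsup_n\Big|\bbE e^{i\sum_k\theta_kX_k}-e^{-\sum_k\theta_k^2/(2m)}\Big|\le Cm^{1-p/2}.
\]

A given linear combination of the values of $W_n-W_n(0)$ at rational times has the form $\sum_k\theta_kX_k$ for arbitrarily large $m$, with $\theta$ independent of $m$. The number $\sum_k\theta_k^2/m$ is the variance of the same combination for Brownian motion. Also $\|W_n(0)\|_2\le\ga_n\to0$. Letting $m\to\infty$, we obtain the convergence of the finite dimensional distributions at rational times. By \eqref{Tight}, the processes $W_n$ are asymptotically equicontinuous in probability, and the functional CLT follows.
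\end{proof}

\subsection{Proof of Theorem \ref{Main}}
Fix $r$ with $\rho(r)\le\ve_p$. Take the constant in \eqref{Trade} to be $p-2$ times the constant in Proposition \ref{Self}. Then \eqref{Trade} implies that $\ga_n\to0$. By Proposition \ref{Self}, it also implies that $\|M_n(I)\|_p\le C_ps_n(I)+o(1)$ uniformly in $I$. Apply Proposition \ref{Base} with $Z_n=0$. \qed

\subsection{Truncation}\label{Trunc}
Given a level $c_n>0$, put
\[
\xi_j'=\xi_j\bbI(|\xi_j|\le c_n)-\bbE[\xi_j\bbI(|\xi_j|\le c_n)],\qquad\xi_j''=\xi_j-\xi_j'.
\]
We use primes for the quantities associated with these two arrays. Let $Z_n=M''([1,N_n])$. Then $M(I)\le M'(I)+Z_n$ and $s'(I)\le s(I)+\|Z_n\|_2$. If $\rho(k)\to0$, then Lemma \ref{Crude}(i) gives
\begin{equation}\label{Zn}
\|Z_n\|_2^2=O\big(e^{CR(N_n)}L_n(c_n)\big)
\end{equation}
with an absolute constant $C$. By Proposition \ref{Base}, the functional CLT holds once we know that $\ga_n\to0$, that $\|Z_n\|_2\to0$, and that for some constants $q>2$ and $b$,
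\begin{equation}\label{Goal}
\|M'(I)\|_q\le b\,s'(I)+o(1)\qquad\text{uniformly in }I.
\end{equation}

\subsection{Proof of Theorem \ref{Lind}}
Since $L_n$ is nonincreasing, \eqref{LogLind} implies that $L_n(\ve)\to0$ for each $\ve>0$. Choose $c_n\to0$ with $L_n(c_n)\to0$, and truncate at $c_n$. Then $\ga_n^2\le c_n^2+L_n(c_n)\to0$, and $\|Z_n\|_2\to0$ by \eqref{Sum} and \eqref{Zn}. We prove \eqref{Goal} with $q=3$.

Let $n$ be so large that $L_n(1)\le1$. For $k\ge0$ let $T_k=\min\{t\ge0:L_n(t)\le2^k\}$. The minimum exists because $L_n$ is right continuous. We have
\[
\sum_{k\ge0}T_k=\int_0^1\#\{k\ge0:2^k<L_n(t)\}\,dt\le2\int_0^1\log_2(1+L_n(t))\,dt\to0.
\]
Define a measure on the indices by
\[
\mu(\{j\})=\sum_{k\ge0}4^{-k}\,\bbE\big[\xi_j^2\,\bbI(|\xi_j|>T_k)\big].
\]
Its total mass is at most $2$. If $\mu(J)\le2^{1-l}$ and $k=\lfloor l/4\rfloor$, then
\[
\|\xi^*(J)\|_2\le T_k+(4^k\mu(J))^{1/2}\le T_k+2^{1-l/4}.
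\]
Moreover, $\max_{j\in J}|\xi_j'|$ is bounded both by $\xi^*(J)+\bbE\xi^*(J)$ and by $2c_n$.

By \eqref{Sum}, there is an $r$ such that all rows of the array $(\xi'_j)$ are $(r,\ka_3)$-good. Proposition \ref{Chain} therefore applies to $(\xi_j')$ on every interval $I$, with the restriction of $\mu$ to $I$ and with
\[
t_l=2\min\big(c_n,\;T_{\lfloor l/4\rfloor}+2^{1-l/4}\big).
\]
It gives $\|M'(I)\|_3\le C(s'(I)+r\sum_lt_l+2rc_n)$. Finally,
\[
\sum_lt_l\le8\sum_kT_k+2\sum_l\min(c_n,2^{1-l/4})\to0,
\]
which proves \eqref{Goal}. \qed

\subsection{Proof of Theorem \ref{Lyap}}
Let $\Theta_n=\sum_j\bbE\min(\xi_j^2,|\xi_j|^p)$ and $E_n=e^{R(N_n)}$. We may assume that $\Theta_n\le1$. Truncate at $c_n=1$. Then $L_n(1)\le\Theta_n$ and $\ga_n\le\Theta_n^{1/2}+\Theta_n^{1/p}\to0$.

Let $q=4p$, and fix $r$ with $\rho(r)\le\min(\ve_q,\ka_q/4)$. We have $\sum_j\|\xi_j'\|_2^p\le2^p\Theta_n$ and $\sum_j\|\xi_j'\|_q^q\le2^q\Theta_n$. Below, the exponents $c$ and $c'$ depend only on $p$, while $C$ may also depend on $r$. By Lemma \ref{Crude}(ii),
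\[
\|M'(I)\|_q\le CE_n^{c}\big(s'(I)+\Theta_n^{1/q}\big)\qquad\text{for all }I.
\]
Apply Proposition \ref{Self} with exponent $q$, $b=CE_n^c$ and $w=b\Theta_n^{1/q}$. Since $R(b)\le1+\log_2b$ and $\max_j\|\xi'_j\|_2\le2\Theta_n^{1/q}$, we obtain
\[
\|M'(I)\|_q\le C\big(s'(I)+E_n^{c'}\Theta_n^{1/q}\big).
\]
If the constant in the theorem is large enough in terms of $p$, then \eqref{Goal} holds and the right hand side of \eqref{Zn} tends to $0$. \qed

\section{Proof of Theorem \ref{Sharp}}

We use three standard facts about maximal correlations; see \cite{KR,Br05}.
\begin{enumerate}
\item[(a)] For two jointly Gaussian families, the maximal correlation of the generated $\sig$-algebras is the supremum of the correlations between linear combinations (Kolmogorov and Rozanov).
\item[(b)] If $\mathcal G_1\vee\mathcal H_1$ is independent of $\mathcal G_2\vee\mathcal H_2$, then $\rho(\mathcal G_1\vee\mathcal G_2,\mathcal H_1\vee\mathcal H_2)=\max_i\rho(\mathcal G_i,\mathcal H_i)$ (Cs\'aki and Fischer).
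\item[(c)] For a stationary Markov chain, $\rho(k)\le\rho(1)^k$.
\end{enumerate}

\subsection{Proof of (i)}
Let $\eta_{1,n},\dots,\eta_{n,n}$ be independent, equal to $\sqrt n$ and to $-\sqrt n$ with probability $1/(2n)$ each, and to $0$ otherwise. The characteristic function of the normalized sum tends to $e^{\cos t-1}$, so the limit is not normal. For a nonempty interval $I$ we have $s_n(I)=|I|^{1/2}\ge1$. By the inequalities of Doob and Rosenthal, for a suitable $D_p$,
\begin{equation}\label{Poisson}
\|M_n(I)\|_p^p\le D_p\,n^{p/2-1}|I|=D_p\,\sig_n^{p-2}s_n(I)^2 .
\end{equation}
If $D_p\sig_n^{p-2}\le b_n^2(w_n+b_n)^{p-2}$, the right hand side is at most
\[
(w_n+b_n)^{p-2}(b_ns_n(I))^2\le(w_n+b_ns_n(I))^p,
\]
which is \eqref{Max}. \qed

\subsection{Proof of (ii)}
We add the rare jumps of (i) to a Gaussian sequence whose variance per summand decays slowly with the scale. This mechanism goes back to Bradley's stationary examples \cite{Br87}.

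Let $N=N_n=2^n$. For $0\le k\le n$, let $\Pi_k$ be the orthogonal projection of $\mathbb R^N$ which averages over the dyadic intervals of level $k$. Put $\Pi_{n+1}=0$ and $H_k=\Pi_k-\Pi_{k+1}$. Let $\theta_k=\rho_0(2^k)/20$ and $\la_k=\prod_{j=1}^k(1-\theta_j)$. Let $(G_j)_{j\le N}$ be centered Gaussian with covariance matrix
\[
\Sigma=\sum_{k=0}^n\la_kH_k=\mathrm{Id}-\sum_{k=1}^n\theta_k\la_{k-1}\Pi_k .
\]

\emph{Mixing.} Fix $i$, and let $D_k$ be the dyadic interval of level $k$ containing $i$. Write $|\cdot|$ for the Euclidean norm. For $x\in\mathbb R^N$ we have $\Pi_kx=\sum_{j\ge k}H_jx$, and $H_jx$ is constant on $D_j$. Also $\la_{k-1}\le(10/9)^{j-k+1}\la_j$ for $j\ge k$. Hence
\[
\sqrt{\la_{k-1}}\,|\bbI_{D_k}\Pi_kx|\le\sqrt{10/9}\,\sum_{j\ge k}(5/9)^{(j-k)/2}\sqrt{\la_j}\,|H_jx| .
\]
Since $\sqrt{5/9}<3/4$, Young's convolution inequality gives
\begin{equation}\label{Hardy}
\sum_{k=1}^n\la_{k-1}|\bbI_{D_k}\Pi_kx|^2\le20\langle\Sigma x,x\rangle .
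\end{equation}
Let $x$ be supported in $[1,i]$ and $y$ in $[i+g,N]$. Then $\langle\Pi_kx,y\rangle=\langle\bbI_{D_k}\Pi_kx,\bbI_{D_k}\Pi_ky\rangle$, and this vanishes unless $2^k>g$. By \eqref{Hardy} and the Cauchy--Schwarz inequality,
\[
|\langle\Sigma x,y\rangle|\le\rho_0(g)\sqrt{\langle\Sigma x,x\rangle\langle\Sigma y,y\rangle}.
\]
Define $\xi_{j,n}=G_j+\sqrt{\la_n}\,\eta_{j,N}$, where the $\eta_{j,N}$ are as in (i) and are independent of $(G_j)$. By (a) and (b), $\rho\le\rho_0$. Also $\ga_n^2\le2$ and $\sig_n^2=2\la_nN$. The characteristic function of $S_n/\sig_n$ tends to $\exp(-t^2/4+\cos(t/\sqrt2)-1)$, which is not that of a normal law.

\emph{The maximal inequality.} Since $\theta_k\to0$, we have $\la_l=2^{-o(l)}$. A nonempty interval $I$ contains a dyadic interval $D$ of length $2^l\ge|I|/4$. Thus
\[
s_n(I)^2\ge\la_l|H_l\bbI_D|^2\ge\la_l2^{l-1}\ge c|I|^{2/p}
\]
with $c>0$ independent of $n$ and $I$. By \eqref{Poisson}, the jumps contribute to $\|M_n(I)\|_p$ at most
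\[
C\sig_nN^{-1/p}|I|^{1/p}\le C'\sig_nN^{-1/p}s_n(I).
\]
The Gaussian part is the largest absolute value of at most $N^2$ centered normal variables with variances at most $s_n(I)^2$. It contributes at most $C\sqrt n\,s_n(I)$. Since $\sig_nN^{-1/p}=N^{1/2-1/p-o(1)}$, \eqref{Max} holds with $w_n=0$ and $b_n=C''\sig_nN^{-1/p}\to\infty$.

Finally, $b_n^p=O(\la_n\sig_n^{p-2})$ and $\la_n\le e^{-(R_0(N)-1)/20}$. Since $b_n\le N$ for large $n$, this proves (ii). \qed

\subsection{Proof of (iii) and (iv)}
The example is a Markov chain whose excursions contribute nothing to the sum unless they reach the top state.

\emph{The step sizes.} Let $\theta=2^{-7}$. For $i\ge0$ let $T_i=T_{i,n}$ be the length of $\{\ve\in(0,1):\Lambda_n(\ve)>\theta^{-i}\}$. Then $\Lambda_n>\theta^{-i}$ on $(0,T_i)$, the numbers $T_i$ are nonincreasing in $i$, and $T_0\to0$. For $x>1$ we have $\ln(1+x)\le6\,\#\{i\ge0:x>\theta^{-i}\}$. The integral of $\ln(1+\Lambda_n)$ over $(0,1)\cap\{\Lambda_n\le1\}$ tends to $0$ by bounded convergence. Hence there is $A_0\in(0,\frac12]$ with $\sum_iT_i>4A_0$ for all large $n$.

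Let $m=m_n$ be the least integer with $A:=\frac12\sum_{i<m}T_i\ge A_0$. Then $A\to A_0$, $m\to\infty$ and $T_{m-1}>0$. We take $n$ so large that $m\ge2$. Define $f$ on $\{0,\dots,m\}$ by $f(0)=0$ and $f(k)-f(k-1)=T_{m-k}/2$, so that $f(m)=A$.

\emph{The chain.} Define the law of a pair $(X_0,X_1)$ by the masses
\[
(k-1,k):\ \theta^k\quad(1\le k\le m),\qquad(k,k-1):\ \theta^k-\theta^m\quad(1\le k<m),\qquad(m,0):\ \theta^m,
\]
with the remaining mass at $(0,0)$. The two marginals coincide. Call their common law $\pi$. Then $\theta^k\le\pi(k)\le2\theta^k$ for $k\ge1$, $\pi(m)=\theta^m$ and $\pi(0)\ge1-3\theta$. Let $(X_j)$ be the corresponding stationary Markov chain.

Let $u$ and $v$ be centered with norm $1$ in $L^2(\pi)$. Then $\pi(0)|u(0)|\le\sqrt{3\theta}$, and likewise for $v$. So the pair $(0,0)$ contributes at most $6\theta$ to $|\bbE u(X_0)v(X_1)|$. In each of the three displayed families, a pair $(x,y)$ has mass at most $\sqrt{2\theta\pi(x)\pi(y)}$, and neither coordinate is repeated. By the Cauchy--Schwarz inequality,
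\[
|\bbE u(X_0)v(X_1)|\le6\theta+3\sqrt{2\theta}<\tfrac12 .
\]
By (c), the $k$-th mixing coefficient of the chain is at most $2^{-k}$.

\emph{The array.} Let $N=\theta^{-m}/2$. For $1\le j\le N$ put
\[
\zeta_j=f(X_j)-f(X_{j-1})+A\,\bbI(X_{j-1}=m),\qquad\xi_{j,n}=\zeta_j-A\theta^m .
\]
These variables $\xi_{j,n}$ are centered, and
\[
\sum_{j\le N}\xi_{j,n}=f(X_N)-f(X_0)+A\big(\nu_n-\tfrac12\big),\qquad\nu_n=\#\{0\le j<N:X_j=m\}.
\]
Here $\bbE\nu_n=\frac12$, $\var(\nu_n)\le\frac32$ and $\|f(X_0)\|_2\le T_0\|X_0\|_2\to0$. So the variance of this sum is less than $1$ for large $n$. Complete the row by $\lceil2T_1^{-2}\rceil$ symmetric signs, independent of each other and of the chain, multiplied by a common factor chosen so that $\sig_n=1$. This factor is smaller than $T_1$. By (b), the array has $\rho(k)\le2^{1-k}$.

\emph{The Lindeberg function.} We have $|\zeta_j|=T_i/2$ when the $j$-th move is between $m-i-1$ and $m-i$, where $0\le i<m$. The expected number of such moves is at most $2\theta^{m-i}N=\theta^{-i}$. For all other moves $\zeta_j=0$. Since $|\xi_{j,n}|\le2\max(|\zeta_j|,A\theta^m)$ for $j\le N$, and $2A\theta^m\le m\theta^mT_0\le T_0$, we get
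\begin{align*}
L_n(\ve)&\le\sum_{i<m:\,T_i>\ve}\theta^{-i}T_i^2+2A^2\theta^m\,\bbI(\ve<T_0)+\bbI(\ve<T_1)\\
&\le\big(2T_0^2+2A^2\theta^m+\theta\big)\Lambda_n(\ve).
\end{align*}
This is at most $\Lambda_n(\ve)$ for large $n$.

\emph{Failure of the CLT.} Along a subsequence, $S_n$ converges in distribution to $A_0(\nu-\frac12)+Y$, where $\nu$ is a limit in law of $\nu_n$ and $Y$ is independent of $\nu$. The variable $\nu$ is integer valued, and it has mean $\frac12$ by uniform integrability. So it is neither constant nor normal. By Cram\'er's theorem, independent summands of a normal variable are normal or constant. Hence the limit is not normal, and (iii) is proved.

For (iv), take $\Lambda_n=\theta^{-n}\bbI_{(0,1/n)}$. Then $T_i=1/n$ for $i<n$, so $m\asymp n$ and $\ln N_n\asymp n$. Also $|\xi_{j,n}|\le T_0=1/n$. Multiplying the $n$-th row by $n$ gives the required array. \qed

\end{document}
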